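# Telling Close Factors Apart: Minimax Recovery of Latent–Judge Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounder-aware aggregation of LLM judges must recover one direction for quality and one for each confounder. The sample complexity theorem for CARE multiplies the number of judges $p$ by the inverse squared eigengap $\delta^{-2}$. We show that this product is unnecessary. With $n$ items, an unknown judge graph of degree $d$, and a fixed number of factors of strength at least $\lambda$, the minimax error of the directions is of order

$$\min\left\{1,\ \frac{d}{\lambda\sqrt{n\log(1+d^2/p)}}+\frac{d}{\delta\sqrt{n\log(1+d^2)}}\right\}$$

once $n\gtrsim p\log p$. **The eigengap term does not depend on the number of judges.** A polynomial-time estimator, **FINE**, attains this rate up to a constant fraction of the identifiability threshold. It needs no curvature, irrepresentability or minimum edge strength condition.

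## 1 Introduction

Zhao et al. [1] describe judge scores by a Markov random field (MRF) with latent quality and confounder variables. In the Gaussian case, the precision matrix of the scores is a sparse matrix minus a low-rank matrix $L$. The eigenvectors of $L$ supply the aggregation weights. Theorem D.5 of [1] controls them by combining a bound on $\|\hat L-L\|$ from [2] with the Davis–Kahan theorem.

Any such argument divides the error of the whole matrix by the eigengap. Yet separating two factors inside their common span is a low-dimensional problem. We determine how hard it is when the dependencies among judges are unknown.

**Our Contributions.** We (i) give an estimator whose eigengap term is free of $p$, (ii) remove the curvature constant $\xi(T)$ from the rate, and (iii) prove a matching lower bound, logarithms included. In particular, an unknown judge graph multiplies the sample cost of a small eigengap by a factor of order $d^2/\log(1+d^2)$.

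## 2 FINE: Filtered Iterative Nyström Estimation

**Motivation.** Two biases obstruct a dimension-free eigengap term. Edges too weak to detect can add up and rotate one factor toward another. Squared noise from $p$ coordinates can do the same. We control the first bias with a bounded filter and the second with independent batches.

**Latent-factor MRF.** We use the fully Gaussian model of [1]. Scores are $J\sim\mathcal N(0,\Theta^{-1})$ with $\Theta=S-L$. The matrix $S$ encodes the judge graph, and $L$ has rank $h$.

**FINE algorithm.** The filter is a combination of two sines, applied to each entry of the sample precision matrix after removing a pilot estimate. At frequency $\tau$, an edge of any strength causes bias $O(1/\tau)$, so edges never have to be selected. A better pilot permits a higher frequency, which in turn improves the pilot.

> **Algorithm 1** FINE (condensed; see Algorithm 2)
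>
> 1. Estimate the span of the latent directions by filtering at doubling frequencies.
> 2. Fix this span and keep doubling, with lower frequencies for pairs of judges whose leverages differ greatly.
> 3. Separate the directions by an $h\times h$ eigenproblem built from two independent batches.

**Theoretical guarantees.** Define

$$\psi_x=\frac{d}{\sqrt{n\log(1+d^2/x)}},\qquad x\in\{1,p\}.$$

(i) *Sample complexity:* FINE has error $O(\psi_p/\lambda+\psi_1/\delta)$ (Theorem D.2). (ii) *Optimality:* no estimator improves on either term (Theorem D.3).

## 3 Comparison with Earlier Rates

**Setup.** Take $\delta\le\lambda$, so that $\delta$ also bounds the gap to zero. Theorem D.5 of [1] is stated with a free confidence parameter $\epsilon$ in place of $p$. The result it invokes, [2, Theorem 4.1], is the case $\epsilon=p$, and we compare with that case (see Remark D.4).

| Result | Error of the directions | Main conditions |
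|---|---|---|
| CARE [1, 2] | $\sqrt{p/n}\,/(\xi(T)\delta)$ | transversality, irrepresentability, strong edges |
| [3] with Davis–Kahan | $\sqrt{p/n}\,/\delta$ | $d\lesssim\sqrt{p/\log p}$, entries of eigenvectors $O(p^{-1/2})$, strong edges |
| FINE | $\psi_p/\lambda+\psi_1/\delta$ | degree times maximal leverage at most $c_0$ |

**Results.** For $d\le\sqrt p$ we have $\psi_p\asymp\sqrt{p/n}$. With bounded degree and $\lambda\asymp1$, the second row needs $p\delta^{-2}\alpha^{-2}$ items for accuracy $\alpha$. FINE needs $(p+\delta^{-2})\alpha^{-2}+p\log p$.

## 4 Conclusion

The costs of finding the latent span and of separating factors within it add, and the second cost depends on the degree of the judge graph but not on its size. Our constants depend on $h$ and on a spectral bound $M$. FINE takes $d,h,M$ as inputs, and we do not settle the window $p\lesssim n\lesssim p\log p$. Deciding which recovered direction is quality still requires a symmetry-breaking rule, as in [1].

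---

Appendix A lists the notation, and Appendix B discusses earlier work. Appendix C specifies FINE. Appendix D states the theorems and then proves them.

# A Glossary

| Symbol | Definition |
|---|---|
| $n,p,h,d$ | Numbers of items, judges and latent factors; degree bound |
| $U=[u_1,\dots,u_h]$, $\Lambda$ | Eigenvectors and nonzero eigenvalues of $L$ |
| $\ell_i$ | Length of row $i$ of $U$; the leverage of judge $i$ is $\ell_i^2$ |
| $\lambda,\delta$ | Lower bounds on the eigenvalues and their gaps |
| $L^0,\Delta$ | Pilot estimate and its error $L^0-L$ |
| $\tau,w,\phi$ | Frequency, judge weights, and floor of the weights |
| $\theta,\kappa,q$ | A small constant, a large constant, and $q=d/\theta^5$ |

# B Related Work

## B.1 Sparse plus Low-Rank Models

The model and its convex estimator are due to [2]. Ren and Zhou [3] obtain the spectral rate $\sqrt{p/n}$ for $L$ in a restricted regime. Frobenius bounds appear in [4], and guarantees for a robust variant appear in [5]. Recovery up to a constant product of degree and leverage is known in robust PCA [6, 7]. Our doubling schedule is modeled on the decreasing thresholds of [7].

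## B.2 Sparse Mean Shifts and Small Eigengaps

**Mean shifts.** Estimating a Gaussian location through characteristic functions, when some observations are shifted, is the approach of [8, 9]. The scalar rate of Kotekal and Gao [9] has the same logarithmic form as $\psi_x$, and their work motivates our filter. Moment-matching priors obtained by duality are standard [10].

**Small eigengaps.** Cheng, Wei and Chen [11] go beyond Davis–Kahan for a low-rank matrix observed in independent, asymmetric noise. That model has no unknown sparse component. Sample splitting is used to correct eigenvector bias in [12].

We also borrow the Nyström approximation [13], Gaussian cloning and the idea of passing between Wigner and Wishart models [14, 15], and median selection [16].

## B.3 Our Contribution in Context

The main new result is the sharp eigengap term $\psi_1/\delta$ under an unknown graph. Its upper bound rests on frequencies that depend on leverage. Its lower bound needs priors that respect the degree constraint even when $d\ll\log p$.

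# C Algorithm Details

## C.1 The Filter

The filter takes a symmetric pilot $L^0$, a frequency $\tau>0$, positive weights $w\in\mathbb R^p$, and a batch of $m\ge16p$ score vectors. Let $W$ be the sum of their outer products, and put

$$k=m-p+1,\qquad \hat\Theta=kW^{-1},\qquad D_{ij}=\min\{\hat\Theta_{ii}\hat\Theta_{jj}-\hat\Theta_{ij}^2,\ 16M^2\},$$

$$\tau_{ij}=\tau\min\Big\{\frac{w_i}{w_j},\frac{w_j}{w_i}\Big\},\qquad F_{ij}(t)=\frac{e^{t^2D_{ij}/(2k)}}{t}\sin\big(t(\hat\Theta_{ij}+L^0_{ij})\big).$$

The output is the symmetric matrix

$$Y_{ij}=L^0_{ij}-\tfrac43F_{ij}(\tau_{ij})+\tfrac13F_{ij}(2\tau_{ij}).$$

## C.2 FINE Algorithm

The constants $\theta$ and $\kappa$ depend only on $h,M$ and are fixed in the proof. Put $q=d/\theta^5$. For $x\in\{p,1\}$, *level* $j\ge0$ uses

$$r_j=2^j\kappa\psi_x,\qquad \tau=\theta q/r_j,\qquad m_j=\max\{\lceil2^{-j}n/32\rceil,\ 16p\}.$$

At each level, $Y$ and $Y'$ are the filter outputs on two fresh batches of size $m_j$, computed with the current pilot and weights.

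> **Algorithm 2** FINE
>
> **A. Span** ($x=p$). Set $L^0=0$ and $w_i=q^{-1/2}$. Descend from the least $j\ge0$ with $r_j\ge M\sqrt h$ to $j=0$. At each level, let $V_0$ hold the top $h$ eigenvectors of $Y$, put $\rho=r_j/(128h)$, and update
> $$L^0\leftarrow Y'V_0V_0^\top(Y+2\rho I)^{-1}V_0V_0^\top Y'.$$
> Keep the last $V_0$. From now on, $V$ denotes $V_0$ with each row $i$ longer than the current $w_i$ shrunk to length $w_i$.
>
> **B. Refinement** ($x=1$). Descend from the least $j$ with $r_j\ge\kappa\psi_p$ to $j=1$. At each level, put
> $$\tilde U=YV(V^\top YV)^{-1},\qquad L^0\leftarrow\tilde UV^\top Y.$$
> If $q<p^{1/4}$ and $j=j_*:=\lceil\log_2p^{1/4}\rceil$, then reset
> $$w_i\leftarrow\min\{q^{-1/2},\ 2\|e_i^\top\tilde U\|+p^{-1/8}\}.$$
>
> **C. Directions** ($x=1$, $j=0$). Let $x_1,\dots,x_h$ be the right eigenvectors of
> $$\hat A=(V^\top YV)^{-1}V^\top YY'V,$$
> in decreasing order of eigenvalue. Return $\hat u_i=Vx_i/\|Vx_i\|$.

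If a step is undefined or an eigenvalue is not real, return arbitrary unit vectors.

For confidence $1-e^{-\epsilon}$, run Algorithm 2 on $\lceil8\epsilon\rceil$ equal parts of the data. Return the estimate that is the center of the smallest ball containing more than half of the estimates, in the distance defined below. The procedure uses polynomially many standard matrix operations and does not need $\lambda$ or $\delta$.

# D Theory

## D.1 Model and Notation

Let $K$ be the joint precision matrix of the judges and the latent variables. We observe $n$ independent copies of $J\sim\mathcal N(0,\Theta^{-1})$, where

$$\Theta=S-L,\qquad S=K_{JJ},\qquad L=K_{JH}K_{HH}^{-1}K_{HJ}=U\Lambda U^\top,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_h).$$

When $K_{HH}$ is diagonal and $K_{JH}$ has orthogonal columns, as in [1], the $u_i$ are the normalized columns of $K_{JH}$. The loss is

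$$\operatorname{dist}(\hat U,U)=\max_{i\le h}\min_\pm\|\hat u_i\pm u_i\|.$$

**Assumption D.1.**

- (A1) **Bounded spectrum.** $\Theta\succeq M^{-1}I$ and $S\preceq MI$.
- (A2) **Degree.** Each row of $S$ has at most $d$ nonzero off-diagonal entries, where $d\ge1$.
- (A3) **Leverage.** $\ell_i^2\le c_0/d$ for every $i$.
- (A4) **Strength and eigengap.** $\lambda_h\ge\lambda$, and $\lambda_i-\lambda_{i+1}\ge\delta$ for $i<h$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{2,\infty}$ for the largest row length. Products, powers, absolute values and inequalities of vectors are entrywise, and $|B|=(|B_{ij}|)$. The symbol $\lesssim$ hides constants depending only on $h,M$, while $\lesssim_\theta$ also allows dependence on $\theta$. Note that $\psi_x\ge\sqrt{x/n}$ and $\psi_1\le\psi_p\le\sqrt p\,\psi_1$.

## D.2 Identifiability

Only the constant in (A3) can be improved. Let the $u_i$ be normalized indicators of disjoint sets of $d+1$ judges, and let $S=I+L$. Then $\ell_i^2<1/d$, but $\Theta=I$ whichever sets are chosen.

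The transversality condition of [2] bounds $\mu(\Omega)\xi(T)$ by a constant. Here $\mu(\Omega)$ is the largest operator norm of a matrix with entries in $[-1,1]$ and support inside that of $S$. The quantity $\xi(T)$ is the largest entry of a matrix of operator norm one in the tangent space at $L$. For a graph of maximum degree $d$, we have $\mu(\Omega)\ge\sqrt d$ and $\xi(T)\ge\max_i\ell_i$. So transversality implies (A3), up to the value of the constant.

## D.3 Sample Complexity Bound

**Theorem D.2** (Recovery of latent–judge directions)**.** *For all $h,M$ there are $c_0,C>0$ such that the following holds. Under Assumption D.1, if $\epsilon\ge1$ and $n\ge C\epsilon\,p\log p$, then with probability at least $1-e^{-\epsilon}$ FINE satisfies*

$$\operatorname{dist}(\hat U,U)\le C\sqrt{\frac{\epsilon}{n}}\left(\frac{d}{\lambda\sqrt{\log(1+d^2/p)}}+\frac{d}{\delta\sqrt{\log(1+d^2)}}\right).$$

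Accuracy $\alpha$ is therefore reached with

$$n\asymp\epsilon\left(p\log p+\frac{d^2}{\alpha^2\lambda^2\log(1+d^2/p)}+\frac{d^2}{\alpha^2\delta^2\log(1+d^2)}\right)$$

items. On a new item, the factor score $\hat u_i^\top J$ then estimates $\pm u_i^\top J$ with mean squared error at most $M\alpha^2$.

## D.4 Lower Bound

**Theorem D.3** (Optimality)**.** *Let $h\ge2$ and $M\ge2$. There are $c,p_0>0$, depending only on $h$, with the following property. Suppose that $n\ge p\ge p_0$, $1\le d\le p/(4h)$ and $\lambda+h\delta\le1/16$. For every estimator, some model satisfying (A1), (A2), (A4) and $\max_i\ell_i^2\le4h/p$ has*

$$\Pr\Big[\operatorname{dist}(\hat U,U)\ge c\min\{1,\ \psi_p/\lambda+\psi_1/\delta\}\Big]\ge\tfrac13.$$

These models satisfy (A3) when $d\le c_0p/(4h)$, so the two theorems match. The models can be realized with any positive diagonal $K_{HH}$ and orthogonal loadings.

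**Remark D.4.** For $d=1$, the proof of the first term uses $S=I$ and works for any sizes of the blocks $I_1,\dots,I_h$ defined there. Blocks of constant size give $\xi(T)\asymp1$, while the error remains at least of order $\min\{1,\sqrt{p/n}/\lambda\}$. On these models, with $\delta\asymp\lambda$, a bound $C/(\sqrt n\,\xi(T)\delta)$ cannot hold with $C$ independent of $p$.

## D.5 Proofs

### Lemmas for Theorem D.2

Set $c_0=\theta^5$ with $\theta<1$. Then $\ell_i\le q^{-1/2}$, and $\sum_i\ell_i^2=h$ gives $p\ge q\ge\theta^{-5}$.

Call a batch *good* if its $m\times p$ matrix $G$ of whitened scores has all singular values in $[\sqrt m/2,3\sqrt m/2]$. For $m\ge16p$, this has probability at least $1-2e^{-m/32}$ [17, Corollary 5.35].

**Lemma D.5** (Filter)**.** *There is $C_1=C_1(M)$ such that the following holds, with $\Gamma=e^{C_1\tau^2/m}$ and $\sigma=\Gamma/\sqrt m$. Fix $L^0,\tau,w$, and condition on the batch being good. Then $Y=L+B+N$, where $B$ is deterministic and*

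$$|B_{ij}|\lesssim\tau_{ij}^4|\Delta_{ij}|^5+\frac{\gamma_{ij}}{\tau_{ij}},\qquad\gamma_{ij}=\mathbf 1\{S_{ij}\ne0\}+\Gamma\,(p^{-1}+\Theta_{ij}^2).\tag{1}$$

*For each fixed matrix $X$, the variable $\langle X,N\rangle$ is centered and sub-Gaussian with parameter $\lesssim\sigma\|X\|_F$.*

*Proof.* **Step 1 – Conditional mean.** Regress judge $i$ on the other judges. For $j\ne i$, put

$$\varrho=\hat\Theta_{ii}/\Theta_{ii},\qquad\nu=k\Theta_{ii}\big[(W_{-i,-i})^{-1}\big]_{jj}.$$

Gaussian least squares theory gives the following facts.

- The variables $\varrho\sim k/\chi^2_k$ and $\nu\sim(\Theta_{ii}\Theta_{jj}-\Theta_{ij}^2)\,k/\chi^2_{k+1}$ are independent.
- Given these, $\hat\Theta_{ij}\sim\mathcal N(\varrho\Theta_{ij},\varrho^2\nu/k)$.
- By the Schur complement formula, $\hat\Theta_{ii}\hat\Theta_{jj}-\hat\Theta_{ij}^2=\varrho\nu$.

The same facts hold for $j=i$ with $\nu=0$.

The event $\{|\varrho-1|\le1/2,\ \nu\le4M^2\}$ fails with probability $O(e^{-cm})$. On this event $D_{ij}=\varrho\nu$, so the conditional mean of $F_{ij}(t)$ is

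$$\Phi(\varrho)=t^{-1}e^{t^2\nu\varrho(1-\varrho)/(2k)}\sin\big(t(\varrho\Theta_{ij}+L^0_{ij})\big).$$

For $t\le2\tau$, the first two derivatives of $\Phi$ on $[1/2,3/2]$ are $\lesssim e^{C\tau^2/m}(1+t^2\Theta_{ij}^2)/t$. Both $\mathbb E[(\varrho-1)\mathbf 1\{|\varrho-1|\le1/2\}]$ and $\mathbb E(\varrho-1)^2$ are $O(1/m)$. Also $|F_{ij}(t)|\le e^{C\tau^2/m}/t$ always. Taylor expansion at $\varrho=1$ therefore gives

$$\big|\mathbb EF_{ij}(t)-t^{-1}\sin\big(t(S_{ij}+\Delta_{ij})\big)\big|\lesssim\Gamma\,(p^{-1}+\Theta_{ij}^2)/t.$$

Conditioning on a good batch changes the mean by $\lesssim\Gamma e^{-m/32}/t$, which preserves this bound.

**Step 2 – Bias.** Let $g(s)=\frac43\sin s-\frac16\sin2s$. Up to the error in Step 1,

$$B_{ij}=\Delta_{ij}-\tau_{ij}^{-1}g\big(\tau_{ij}(S_{ij}+\Delta_{ij})\big).$$

Since $g'(s)=1-\frac23(1-\cos s)^2$, we have $|g(s)-s|\le|s|^5/30$. Since $|g|\le3/2$, replacing a nonzero $S_{ij}$ by zero changes the expression by at most $3/\tau_{ij}$. This proves (1).

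**Step 3 – Noise.** On good batches, $\hat\Theta=k\Theta^{1/2}(G^\top G)^{-1}\Theta^{1/2}$ has norm at most $4M$. For two good batches, the resolvent identity gives $\|\hat\Theta-\hat\Theta'\|_F\lesssim\|G-G'\|_F/\sqrt m$. Also $\|D-D'\|_F\lesssim\sqrt p\,\|\hat\Theta-\hat\Theta'\|_F$.

On the good set, $G\mapsto Y$ is thus Lipschitz in Frobenius norm with constant

$$\lesssim e^{C\tau^2/m}(1+\tau\sqrt p/m)/\sqrt m\lesssim\sigma.$$

Extend $\langle X,Y\rangle$ to all $G$ with the same Lipschitz constant, and apply Gaussian concentration. Conditioning on an event of probability at least $1/2$ and recentering cost only constant factors. □

We use three standard consequences of sub-Gaussianity. First, $\mathbb E\|N\|\lesssim\sigma\sqrt p$, by a net argument. Second, $\mathbb E\|X^\top NX'\|\lesssim\sigma\|X\|\|X'\|$ for fixed $p\times h$ matrices $X,X'$. Third, each row length of $NX$ is sub-Gaussian with parameter $\lesssim\sigma\|X\|$.

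**Weighted norms.** Say that $w$ is *valid with floor* $\phi>0$ if

$$\max\{\ell_i,\phi\}\le w_i\le\min\{q^{-1/2},\ 5(\ell_i+\phi)\}\qquad\text{for all }i.$$

The *flat* weights $w_i=q^{-1/2}$ are valid with floor $q^{-1/2}$. Let $\mathcal A=\{a:0\le a\le w,\ \|a\|\le1\}$. For nonnegative vectors, define

$$\|y\|_w=\max\Big\{q\max_iw_iy_i,\ \sup_{a\in\mathcal A}\langle a,y\rangle\Big\},\qquad\|z\|_{w,5}=\big(q^4\|w^4z^5\|_w\big)^{1/5}.$$

Both are subadditive, the second by Minkowski's inequality. Both are nondecreasing in their argument and in $w$. For valid weights,

$$\|z\|_{w,5}\le\|z\|_w,\qquad\phi\sqrt q\,\|y\|\le\|y\|_w\le\sqrt q\,\|y\|,\qquad\|a\|_w\le1\ \text{ for }a\in\mathcal A.\tag{2}$$

The first inequality follows from $qw_iz_i\le\|z\|_w$. For the lower bound on $\|y\|_w$, test against $y/\max\{\|y\|,\|y\|_w/(q\phi^2)\}$, which lies in $\mathcal A$. The others follow from $w_i\le q^{-1/2}$.

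A pilot is **$r$-accurate** if some $z\ge0$ satisfies

$$\|z\|_{w,5}\le r,\qquad|\Delta_{ij}|\le\ell_iz_j+z_i\ell_j+q\phi^2z_iz_j/r.\tag{3}$$

Rescaling $z$ shows that it is then $r'$-accurate for every $r'\ge r$. The zero pilot is $M\sqrt h$-accurate, with $z=M\ell/2$.

**Lemma D.6** (Bias)**.** *Suppose that $w$ is valid, the pilot is $r$-accurate, $\tau=\theta q/r$, and $\Gamma\le2\sqrt d$. Then*

$$\sup_{a\in\mathcal A}\big\||B|a\big\|_w\lesssim\theta^4r,\qquad\|B\|\lesssim\frac{\theta^4r}{\phi\sqrt q}.$$

*For flat weights, also $\sqrt q\,\|B\|_{2,\infty}\lesssim\theta^{3/2}r$.*

*Proof.* We treat the two terms of (1) in turn.

**Step 1 – Pilot error.** Put

$$b=\ell+q\phi^2z/r,\qquad\beta=b^5/w^4,\qquad y=\tau^4w^4z^5.$$

Then $|\Delta_{ij}|\le z_ib_j+b_iz_j$. The definition of $\tau_{ij}$ gives

$$\tau_{ij}^4|\Delta_{ij}|^5\lesssim y_i\beta_j+\beta_iy_j.$$

By (3), $\|y\|_w\le\tau^4r^5/q^4=\theta^4r$. Since $z_i\le r/(qw_i)$, we have $b\le2w$, and hence $\beta\lesssim w$. By (2),

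$$\|\beta\|\lesssim\|\ell\|+q^5\phi^2r^{-5}\|w^4z^5\|\le\sqrt h+\phi\sqrt q\lesssim1.$$

So a constant multiple of $\beta$ lies in $\mathcal A$. All three claims for $y\beta^\top+\beta y^\top$ now follow from (2).

**Step 2 – Edges.** The symmetric matrix $\gamma$ has row sums $\lesssim d$ and row lengths $\lesssim\sqrt d$. Note that $d/\tau=\theta^4r$.

For $a,a'\in\mathcal A$, put $s=a+a'+\ell$. Validity gives $w_i\asymp s_i+\phi$. Hence $s_is_j/\tau_{ij}\lesssim\max\{s_i,s_j\}^2/\tau$, and

$$\sum_{i,j}a_i'a_j\gamma_{ij}/\tau_{ij}\lesssim d\|s\|^2/\tau\lesssim d/\tau.$$

Also $qw_ia_j/\tau_{ij}\le1/\tau$, so $qw_i\sum_j\gamma_{ij}a_j/\tau_{ij}\lesssim d/\tau$. These two bounds prove the first claim.

The second claim follows from the row sums and $\tau_{ij}\ge\tau\phi\sqrt q$. For flat weights, the row lengths are $\lesssim\sqrt d/\tau=\theta^{3/2}r/\sqrt q$. □

**Lemma D.7** (Update in Stage A)**.** *Let the weights be flat and $\rho=r/(128h)$. Suppose that $\|Y-L\|$, $\|Y'-L\|$ and $\sqrt q\,\|(Y'-L)V_0\|_{2,\infty}$ are at most $\rho$. Then the updated pilot is $r/2$-accurate, and $\|(I-V_0V_0^\top)L\|\le2\rho$.*

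*Proof.* Write $P=V_0V_0^\top$, $\Pi=UU^\top$ and $T=Y+2\rho I=L+H$. Then $\rho I\preceq H\preceq3\rho I$. Weyl's inequality gives $\|(I-P)Y\|\le\rho$, so $\|(I-P)L\|\le2\rho$.

The matrix

$$Z=PY'-T\Pi=P(Y'-L)-[(I-P)L+H]\Pi$$

satisfies $\|Ze_i\|\le6\rho/\sqrt q$ and $\|Z\|_F\le6\rho\sqrt h$. The new error is

$$(T\Pi+Z)^\top T^{-1}(T\Pi+Z)-L=\Pi H\Pi+\Pi Z+Z^\top\Pi+Z^\top T^{-1}Z.$$

Put $z_i=\|Ze_i\|+2\rho\ell_i$. The $(i,j)$ entry of the error is at most $\ell_iz_j+z_i\ell_j+z_iz_j/\rho$ in absolute value, and $\|z\|_w\le8\rho\sqrt h$. So the vector $8\sqrt h\,z$ satisfies (3) at accuracy $64h\rho=r/2$. □

### Proof of Theorem D.2

We first show that one run succeeds with probability at least $3/4$. We choose $\theta$ small and then $\kappa$ large. We may assume that $\psi_p/\lambda+\psi_1/\delta$ is below a constant chosen after these two, since otherwise the bound is trivial. In particular, $\lambda\ge3\kappa\psi_p$.

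**Step 1 – Batches.** Every level has $2^j\lesssim\sqrt n$. So there are $O(\log n)$ batches, of total size at most $n/4+O(p\log n)\le n$. Each has size at least $\max\{16p,c\sqrt n\}$. Since $p\ge\theta^{-5}$, all are good with probability at least $0.99$.

Condition on this event, which leaves the batches independent. At each level we also condition on the earlier batches.

At level $j$ we have $\tau^2/m_j\le32\,\theta^{-8}\kappa^{-2}\log(1+d^2/x)$. For large $\kappa$, this gives

$$\Gamma\le(1+d^2/x)^{1/40}\le2\sqrt d,\qquad\sigma_j\lesssim2^{j/2}(1+d^2/x)^{1/40}/\sqrt n.\tag{4}$$

**Step 2 – Stage A.** Suppose the pilot entering level $j$ is $r_j$-accurate, as the initial pilot is. By Lemma D.6, for small $\theta$ the bias contributes at most $\rho/2$ to each quantity in Lemma D.7.

The noise contributes $\lesssim\sigma_j\sqrt{p+q\log p}$ in expectation. Put $t=d^2/p$. Then

$$\psi_p\gtrsim\sqrt{p/n}\,(1+t)^{1/4},\qquad p+d\log p\lesssim p(1+t)^{1/4}.$$

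For the second inequality, consider $d\le p^{3/4}$ and $d>p^{3/4}$ separately. By (4), the expected noise is $\lesssim_\theta2^{j/2}\psi_p$.

By Markov's inequality, level $j$ fails with probability $\lesssim_\theta2^{-j/2}/\kappa$. For large $\kappa$, all levels succeed with probability at least $0.99$.

The final pilot is then $\kappa\psi_p$-accurate, and $\|(I-V_0V_0^\top)U\|\le\kappa\psi_p/\lambda$. So $\|V_0-UO\|_F\lesssim\kappa\psi_p/\lambda$ for some orthogonal $O$. For valid weights, shrinking the rows is a projection onto a convex set containing $UO$. Therefore

$$\|V-UO\|_F\lesssim\kappa\psi_p/\lambda.\tag{5}$$

It follows that $R=U^\top V$ has singular values in $[1/2,3/2]$. The vectors of row lengths of $U$ and of $V$ both lie in $\sqrt h\,\mathcal A$.

**Step 3 – One level of Stage B.** We maintain three properties on entry to level $j$:

$$w\text{ is valid},\qquad L^0\text{ is }r_j\text{-accurate},\qquad r_j\le\lambda q\phi^2.\tag{6}$$

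They hold initially, because $q\phi^2=1$ and $r_j\le2\kappa\psi_p$. Put

$$E=Y-L,\qquad Z=EVR^{-1},\qquad H=R^{-\top}V^\top EVR^{-1},\qquad\tilde Z=Z-UH.$$

Then $YV=(U\Lambda+Z)R$ and $V^\top YV=R^\top(\Lambda+H)R$. Consequently

$$\tilde U=\big(U+\tilde Z(\Lambda+H)^{-1}\big)R^{-\top},\tag{7}$$

and the new error is

$$UHU^\top+U\tilde Z^\top+\tilde ZU^\top+\tilde Z(\Lambda+H)^{-1}\tilde Z^\top.$$

Let $z_i=2\|e_i^\top\tilde Z\|+\ell_i\|H\|$. Call the level *successful* if $\|z\|_{w,5}\le r_j/2$ and $\|H\|\le r_j/2$. In that case $\|H\|\le\lambda/2$, so the new error satisfies

$$|\Delta_{ii'}|\le\ell_iz_{i'}+z_i\ell_{i'}+z_iz_{i'}/\lambda.\tag{8}$$

By the last part of (6), the new pilot is $r_j/2$-accurate.

To bound the failure probability, note that $z_i\lesssim\|e_i^\top EV\|+\ell_i\|V^\top EV\|$. By Lemma D.6 and (2), the bias contributes $\lesssim\theta^4r_j$ to both $\|z\|_{w,5}$ and $\|H\|$. This is at most $r_j/4$ for small $\theta$.

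For the noise, let $\eta_i=\|e_i^\top NV\|$. By (2),

$$\mathbb E\|\eta\|_{w,5}^5\le q^{9/2}\,\mathbb E\|w^4\eta^5\|\lesssim q^{9/2}\sigma_j^5\|w^4\|.$$

At every level, either $\phi\le p^{-1/8}$ or $j\ge j_*$ (see Step 4). Hence $\|w^4\|\lesssim1+\phi^4\sqrt p\lesssim4^j$. Using (4) and $\mathbb E\|V^\top NV\|\lesssim\sigma_j$, the expected noise contribution is

$$\lesssim_\theta2^{9j/10}d^{19/20}/\sqrt n\lesssim2^{9j/10}\psi_1.$$

So level $j$ fails with probability $\lesssim_\theta2^{-j/10}/\kappa$. For large $\kappa$, these probabilities sum to at most $0.01$.

**Step 4 – Changing the weights.** If $q\ge p^{1/4}$, the weights stay flat and their floor is at most $p^{-1/8}$.

Suppose that $q<p^{1/4}$. Level $j_*$ is visited, because $\psi_p/\psi_1\ge\sqrt{p\log2}/d\ge p^{1/4}$. For the new floor $\phi=p^{-1/8}$,

$$r_{j_*}\le3\kappa p^{1/4}d/\sqrt n\le3\kappa\psi_p\,q\phi^2\le\lambda q\phi^2.$$

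After a successful level $j_*$, row $i$ of $\tilde Z(\Lambda+H)^{-1}$ has length at most

$$z_i/\lambda\le r_{j_*}/(\lambda\sqrt q)\le\phi.$$

By (7), $\frac23(\ell_i-\phi)\le\|e_i^\top\tilde U\|\le2(\ell_i+\phi)$. So the new weights are valid with floor $\phi$.

The weights have not increased, so neither has $\|z\|_{w,5}$. By (8), the pilot is $r_{j_*}/2$-accurate for the new weights. Thus (6) persists down to $j=0$.

**Step 5 – The small eigenproblem.** From here on, constants may depend on $\theta$ and $\kappa$. At level $0$, define $Z,H$ as in Step 3, and let $Z'=(Y'-L)VR^{-1}$. Then

$$R\hat AR^{-1}=(\Lambda+H)^{-1}\big(\Lambda^2+E_1\Lambda+\Lambda E_2+E_3\big),\tag{9}$$

where $E_1=Z^\top U$, $E_2=U^\top Z'$ and $E_3=Z^\top Z'$.

By Lemmas D.5 and D.6, the matrices $H,E_1,E_2$ have expected norm $\lesssim r_0+\sigma_0\lesssim\psi_1$.

For $E_3$, the two batches are independent and have the same bias $B$. Conditioning on the first batch gives

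$$\mathbb E\|Z^\top N'V\|\lesssim\sigma_0\,\mathbb E\|Z\|\lesssim\sigma_0\|B\|+\sigma_0^2\sqrt p.$$

Also $\mathbb E\|Z^\top BV\|\lesssim\|B\|^2+\sigma_0\|B\|$. By Lemma D.6, (4) and (6),

$$\mathbb E\|E_3\|\lesssim\frac{r_0^2}{q\phi^2}+\frac{d^{1/10}\sqrt p}{n}\lesssim\lambda\psi_1.$$

So with probability at least $0.99$,

$$\|H\|+\|E_1\|+\|E_2\|+\|E_3\|/\lambda\lesssim\psi_1.$$

**Step 6 – Eigenvectors.** Let $(\mu,v)$ be a possibly complex eigenpair of (9), with $\|v\|=1$. Rearranging gives

$$(\Lambda+E_1)(\Lambda-\mu I)v=-\Lambda E_2v-E_3v+\mu(H-E_1)v.$$

Since $\psi_1/\lambda$ is small, both $(\Lambda+E_1)^{-1}\Lambda$ and $\Lambda(\Lambda+E_1)^{-1}$ have norm at most $2$. So for every $l\le h$,

$$|\lambda_l-\mu|\,|v_l|\lesssim\psi_1\big(1+|\mu|/\lambda_l\big)\le\psi_1\big(2+|\lambda_l-\mu|/\lambda\big).\tag{10}$$

Choosing $l$ with $|v_l|\ge h^{-1/2}$ shows that $\mu$ lies within $C\psi_1\le\delta/4$ of some $\lambda_l$.

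This argument also applies when $H,E_1,E_2,E_3$ are multiplied by any $t\in[0,1]$. By continuity, each of these $h$ disjoint discs contains exactly one eigenvalue. That eigenvalue is real, since the matrix is real.

For the eigenvalue near $\lambda_i$, (10) gives $|v_l|\lesssim\psi_1/\delta+\psi_1/\lambda$ for all $l\ne i$. The output $\hat u_i$ is proportional to

$$VR^{-1}v=Uv+(I-UU^\top)VR^{-1}v.$$

By (5), the last term has length $\lesssim\psi_p/\lambda$. So $\operatorname{dist}(\hat U,U)\lesssim\psi_p/\lambda+\psi_1/\delta$ with probability at least $3/4$.

**Step 7 – Confidence.** By Hoeffding's inequality, more than half of the $\lceil8\epsilon\rceil$ runs succeed with probability at least $1-e^{-\epsilon}$. The selected estimate then has at most three times the error bound of one run, by the triangle inequality. Splitting the data multiplies each $\psi_x$ by $O(\sqrt\epsilon)$. □

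### Lemmas for Theorem D.3

We hide a change in $L$ behind random edges. The first two lemmas do this for a matrix observed in independent Gaussian noise. The third transfers the result to judge scores. Notation in this part is independent of the preceding proof.

**Lemma D.8** (Hiding a sign)**.** *Let $0<\pi\le1/2$, let $k\ge1$ be an integer, and put $R=2k/\pi$. There is a probability measure $\nu$ on $[-R,R]$ such that $\Xi\sim(1-\pi)\delta_1+\pi\nu$ has mean zero and the following property. If $0\le aR\le\sqrt k/3$ and $g\sim\mathcal N(0,1)$ is independent, then the laws of $a\Xi+g$ and $-a\Xi+g$ have squared Hellinger distance at most $32\pi^22^{-k}$.*

*Proof.* Let $P$ be an odd polynomial of degree at most $k$. Bernstein's inequality for the trigonometric polynomial $P(R\sin t)$ gives

$$|P(1)|\le k\arcsin(1/R)\sup_{[-R,R]}|P|\le\pi\sup_{[-R,R]}|P|.$$

By Hahn–Banach, the functional $P\mapsto-(1-\pi)P(1)/\pi$ is represented by a signed measure on $[-R,R]$ of total variation at most one. Reflect its negative part through the origin and put the missing mass at zero. This gives $\nu$, and the odd moments of $\Xi$ vanish up to order $k$.

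Let $f_\pm$ be the two densities and $\varphi$ the standard normal density. Since $a\le1$, the atom at $1$ gives $f_++f_-\ge\varphi/2$. Also $|\mathbb E(a\Xi)^j|\le2\pi(aR)^j$ for $j\ge1$. The Hermite expansion bounds the squared Hellinger distance by

$$2\int\frac{(f_+-f_-)^2}{\varphi}=8\sum_{j>k,\ j\text{ odd}}\frac{(\mathbb E(a\Xi)^j)^2}{j!}\le32\pi^2\sum_{j>k}(e/9)^j\le32\pi^22^{-k}.\qquad\square$$

**Lemma D.9** (Matchings resemble independent edges)**.** *Let $f_0,f_1$ be densities, $s\ge2$ an integer, and $\pi=1/s$. Put $f=(1-\pi)f_0+\pi f_1$ and $\chi=\int(f_1-f_0)^2/f$, and suppose $\pi\chi\le1/2$. In an $s\times s$ array, mark the positions of a uniform permutation. Draw the entries independently, from $f_1$ at marked positions and from $f_0$ elsewhere. The resulting law $P$ satisfies*

$$1+\chi^2(P\,\|\,f^{\otimes s^2})\le\exp(2\pi\chi+6\pi\chi^2).$$

*Proof.* Expand the second moment of the likelihood ratio over two independent permutations. A position marked twice, once or never contributes, respectively,

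$$b_2=1+(1-\pi)^2\chi,\qquad b_1=1-\pi(1-\pi)\chi,\qquad b_0=1+\pi^2\chi.$$

Since $b_2b_0-b_1^2=\chi$, an overlap of size $t$ contributes at most $b_1^{2s}b_0^{s^2}(1+\chi/b_1^2)^t$.

The overlap is the number of fixed points of a uniform permutation, so $\mathbb E(1+y)^t\le e^y$ for $y\ge0$. Finally, $b_1^{2s}b_0^{s^2}\le e^{-\chi+2\pi\chi}$ and $b_1^{-2}\le1+6\pi\chi$. □

**Lemma D.10** (Simulating scores)**.** *There are absolute constants $C_2,n_0$ such that the following holds for $n\ge\max\{p,n_0\}$. Let $\Theta_0\succeq I/2$ be known. Let $A$ be unknown and symmetric, with zero diagonal and $\|A\|\le n^{-1/5}$. From independent observations $\mathcal N(A_{ij},1/(C_2n))$, $i<j$, one can generate a sample within total variation $1/50$ of $\mathcal N(0,(\Theta_0+A)^{-1})^{\otimes n}$.*

*Proof.* **Step 1 – Cloning.** Put $\tilde A=\Theta_0^{-1/2}A\Theta_0^{-1/2}$. Arrange the observations symmetrically and conjugate them in the same way. The noise then has a known covariance on $\mathbb R^{p\times p}$, of norm at most $8/(C_2n)$. Add independent noise to make it isotropic.

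By sufficiency of the Gaussian sample mean, for any $l$ we can now generate $l$ independent copies of $\tilde A+sG$. Here $G$ has independent standard normal entries and $s^2=8l/(C_2n)$.

**Step 2 – Polynomial covariances.** Let $f$ be a polynomial that is positive on $\mathbb R$, and let $\eta>0$. We claim that there are $l,s_0$, depending only on $f,\eta$, with the following property. If $\|\tilde A\|\le1$ and $s\le s_0/\sqrt n$, then $l$ copies suffice to generate $n$ independent columns $\mathcal N(0,f(\tilde A))$, up to total variation $\eta$.

We use induction on the degree. Constant polynomials are trivial. Otherwise, put $\gamma^2=\frac12\min f$ and factor

$$f(t)-\gamma^2=\big((t-a)^2+b^2\big)f_1(t),\qquad f_1>0.$$

Generate two independent $p\times n$ matrices $X,X'$ for $f_1$, each with error $\eta/3$. Using a fresh copy, form

$$(\tilde A+sG-aI)X+bX'.$$

Given $X$, the rows of $sGX$ are independent $\mathcal N(0,s^2X^\top X)$. If $s\|X\|\le\gamma$, add independent rows $\mathcal N(0,\gamma^2I-s^2X^\top X)$. The conditional law of the total noise is then that of independent $\mathcal N(0,\gamma^2)$ entries.

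For exactly distributed $X$, we have $\mathbb E\|X\|\le2\sqrt{n\max_{[-1,1]}f_1}$. So for small $s_0$, the condition $s\|X\|\le\gamma$ fails with probability at most $\eta/3$. The output is therefore within $\eta$ of independent Gaussian columns with covariance

$$\big((\tilde A-aI)^2+b^2I\big)f_1(\tilde A)+\gamma^2I=f(\tilde A).$$

**Step 3 – The inverse.** Apply the claim with $\eta=1/100$ to the positive polynomial $f(t)=(1+t^7)/(1+t)$. This fixes $C_2$. The Kullback–Leibler divergence between $n$ samples with covariance $f(\tilde A)$ and $n$ samples with covariance $(I+\tilde A)^{-1}$ is

$$O(n\|\tilde A^7\|_F^2)=O(n^{-4/5}).$$

Apply Pinsker's inequality, and multiply the samples by $\Theta_0^{-1/2}$. □

### Proof of Theorem D.3

It suffices to prove the two terms separately. Constants here depend only on $h$.

**Step 1 – Two families.** Let $m$ be the largest multiple of $d$ not exceeding $p/(h+1)$. Then $m\ge p/(4h)$. Take disjoint blocks $I_0,\dots,I_h$ of $m$ judges, and put

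$$v_j=\mathbf 1_{I_j}/\sqrt m,\qquad a_j=2\lambda+3\delta(h-j+1).$$

Let $c_1>0$ be small. For the first term, set $x=p$ and $\zeta=c_1\min\{\psi_p,\lambda\}$. For $\omega\in\{\pm1\}^{I_0}$, extended by zeros, define

$$L_\omega=\sum_{j<h}a_jv_jv_j^\top+\lambda\Big(v_h+\frac{\zeta\omega}{\lambda\sqrt m}\Big)\Big(v_h+\frac{\zeta\omega}{\lambda\sqrt m}\Big)^\top.$$

For the second term, set $x=1$ and $\zeta=c_1\min\{\psi_1,\delta\}$. For $\omega\in\{\pm1\}$, define

$$L_\omega=\sum_{j\le h}a_jv_jv_j^\top+\omega\zeta\,(v_1v_2^\top+v_2v_1^\top).$$

Both families satisfy (A4), $\ell_i^2\le1/m$ and $\|L_\omega\|\le1/4$.

If $\omega$ and $\omega'$ differ in at least a tenth of their coordinates, their eigenvectors are at distance $\gtrsim\zeta/\lambda$ in the first family. In the second family the distance is $\gtrsim\zeta/\delta$, because $u_1$ is rotated by the angle $\frac\omega2\arctan(2\zeta/(3\delta))$.

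Let $\bar L$ be the average of $L_\omega$ over $\omega$, and put $D_\omega=L_\omega-\bar L$. This matrix has zero diagonal, norm at most $1/4$, and entries bounded by $\zeta/m$. Flipping one coordinate of $\omega$ flips the signs of at most $p^2/x$ entries above the diagonal. The other entries above the diagonal do not change.

**Step 2 – Reduction to neighbors.** Draw $\omega$ uniformly. Suppose the data laws for neighboring $\omega$ are within total variation $1/10$. Then any estimate of $\omega$ gets each coordinate wrong with probability at least $0.45$ (Assouad's argument). It therefore gets at least a tenth of them wrong with probability at least $0.35/0.9>0.38$.

Round $\hat U$ to the nearest member of the family. By Step 1 and the triangle inequality, $\hat U$ then has the required error with probability greater than $0.38$.

If $d^2\le x$, take $S=I$. Neighboring laws have Kullback–Leibler divergence

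$$\lesssim n\|L_\omega-L_{\omega'}\|_F^2\lesssim n\zeta^2/x\lesssim c_1^2,$$

which finishes this case. From now on, assume $d^2>x$.

**Step 3 – Random edges.** We mark pairs of judges at random.

- If $d\ge\log^2p$, mark each pair independently with probability $\pi=d/(2p)$. By the Chernoff bound, all degrees are at most $d$ with probability at least $1-pe^{-d/6}$.
- If $d<\log^2p$, then $x=1$ for large $p$. Divide $I_1\times I_2$ into $d^2$ squares of side $m/d$, and mark an independent uniform permutation in each. All degrees are at most $d$. Put $\pi=d/m$.

In both cases $\pi\asymp d/p$. Let $k=\lceil C_3\log(1+d^2/x)\rceil$, with $C_3$ large, and take $\nu,R$ from Lemma D.8. Let $\Xi$ be symmetric, with independent draws from $\nu$ at marked pairs and ones elsewhere. With $\circ$ denoting the entrywise product, set

$$S=I+D_\omega-D_\omega\circ\Xi,\qquad\Theta=S-L_\omega=I-\bar L-D_\omega\circ\Xi.$$

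The edges of $S$ lie among the marked pairs.

Since $\zeta\lesssim\min\{1,d/\sqrt n\}\le\sqrt d\,n^{-1/4}$, the entries of $D_\omega\circ\Xi$ are bounded by

$$b=\zeta R/m\lesssim\zeta k/d\lesssim n^{-1/4}d^{-1/2}\log p.$$

With independent marks, the entries above the diagonal are independent and centered, and each row has total variance $\lesssim db^2$. The matrix Bernstein inequality [18] gives, with probability at least $1-1/p$,

$$\|D_\omega\circ\Xi\|\lesssim b\big(\sqrt{d\log p}+\log p\big)\lesssim n^{-1/4}\log^2p.$$

With permutations, the absolute row sums are at most $\zeta+db\lesssim n^{-1/2}\log^3p$.

So for large $p_0$, with probability at least $49/50$, both (A2) and $\|D_\omega\circ\Xi\|\le n^{-1/5}\le1/4$ hold. On this event $\Theta\succeq I/2$ and $S\preceq3I/2$, which gives (A1).

**Step 4 – Indistinguishability.** Suppose we observe the entries of $D_\omega\circ\Xi$ above the diagonal, in independent Gaussian noise of variance $1/(C_2n)$. In units of the noise, each amplitude $a\le\zeta\sqrt{C_2n}/m$ satisfies

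$$aR\lesssim\zeta k\sqrt n/d\lesssim c_1\sqrt k.$$

So Lemma D.8 applies once $c_1$ is small relative to $C_3$.

With independent marks, the data law given $\omega$ is a product. Neighboring laws then have squared Hellinger distance at most

$$32\,(p^2/x)\,\pi^22^{-k}\lesssim(d^2/x)\,2^{-k}.$$

For large $C_3$, their total variation is at most $1/20$.

With permutations, apply Lemma D.9 to each square, for each value of $\omega$. The marked density is a mixture of shifts of the unmarked Gaussian, each of size at most $2aR\le\sqrt k$. Hence $\chi\le2e^k\le(\log p)^{O(1)}$. Over all $d^2$ squares, the $\chi^2$ divergence from the law with independent marks is at most

$$\exp\big(d^2(2\pi\chi+6\pi\chi^2)\big)-1=o(1).$$

In both cases, neighboring laws are within total variation $1/10$.

**Step 5 – Transfer to judge scores.** Apply Lemma D.10 with $\Theta_0=I-\bar L$ and $A=-D_\omega\circ\Xi$, and run any estimator on the simulated scores. By Steps 2 and 4, it has the required error with probability greater than $0.38$.

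Discard the exceptional event of Step 3, and replace the simulated scores by true scores. Each change costs at most $1/50$. The remaining probability exceeds $1/3$, so some model in the stated class has the claimed error probability. □
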